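# Robust Inference for Non-Linear Regression Models with Many Parameters: Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jana and Ghosh established asymptotic normality of the minimum density power divergence estimator (MDPDE) in non-linear regression with a fixed number $p$ of parameters. We extend their theorem, for every positive tuning parameter, to $p=o(n)$. Throughout this range the MDPDE has the same normal limit about a deterministic centre, whose leading term we compute. The centre can be replaced by the true parameter if and only if $p=o(\sqrt n)$, and an explicit correction works for $p=o(n^{2/3})$. For mean functions with $s$ derivatives, a multi-step correction works for $p=o(n^{1-1/s})$, and no estimator can improve this exponent. The design is fixed, the error scale is unknown, and no threshold carries a logarithmic factor. We apply the results to Wald-type tests and to Michaelis–Menten models with many covariates.

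## 1 Introduction

Many experimental laws are non-linear in their parameters. A standard example is the Michaelis–Menten (MM) law, which gives the velocity of an enzyme reaction at substrate concentration $x$ as $Vx/(K+x)$. When $V$ and $K$ depend on many characteristics of the enzyme or the assay, the number of parameters is no longer negligible relative to the sample size.

We therefore consider the non-linear regression (NLR) model

$$
y_i=\mu(x_i,\beta)+\epsilon_i,\qquad i=1,\dots,n,\qquad \beta\in\mathbb R^p, \tag{1}
$$

with fixed covariates, independent $N(0,\sigma^2)$ errors, and $p$ allowed to grow with $n$. For fixed $p$, least squares was studied by Jennrich [9] and Wu [22]. Jana and Ghosh [8] introduced a robust alternative based on the density power divergence (DPD) of Basu et al. [1] and the theory of Ghosh and Basu [4]. Their main result [8, Theorem 2.1] gives, for fixed $p$, a consistent and asymptotically normal root of the DPD estimating equations.

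For growing $p$, most of the theory concerns linear models. Following Huber [6], Portnoy [17] and Mammen [15] reached $p$ of order $n^{2/3}$ up to logarithms. Smucler [19] treated redescending losses, and Lei, Bickel and El Karoui [12] treated convex losses with $p$ proportional to $n$. For general models, He and Shao [5] require roughly $p^2\log p=o(n)$. The closest work is that of Lin et al. [13]. For Z-estimators with identically distributed data, they show that the plug-in estimator can fail at $p\asymp\sqrt n$, and that the jackknife works up to $n^{2/3}$, apart from logarithms. The exponent $1-1/s$ is known from the estimation of smooth functionals, first in Gaussian shift models [7, 11, 16] and later in other models with a suitable base estimator [10].

Our aim is to determine how far the theorem of [8] extends. Under dimension-free versions of its conditions, its limit law holds in the following ranges.

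| Estimator | Centre | Range |
|---|---|---|
| MDPDE | deterministic | $p=o(n)$ |
| MDPDE | true value | if and only if $p=o(\sqrt n)$ |
| Explicitly corrected MDPDE | true value | $p=o(n^{2/3})$ |
| Multi-step correction, $s$ derivatives | true value | $p=o(n^{1-1/s})$, optimal exponent |

For infinitely smooth models, this gives robust root-$n$ inference whenever $p\le n^{1-\delta}$ for some $\delta>0$.

Several tools are borrowed. Treating the bias separately from a remainder controlled by Gaussian concentration follows [11]. Cancelling Taylor terms with independent estimators follows [10, 16], and rotating sample splits goes back to [18]. The lower bound adapts the construction in [11, 16]. Our upper bounds rest on one further observation. Higher derivatives need to be controlled only along the random part of the estimation error, while a first-order contraction handles its deterministic part.

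Section 2 states the main results. Section 3 treats Wald-type tests, Section 4 the MM model, and Section 5 concludes. Standard facts are collected in Appendix A and the proofs in Appendix B.

## 2 Robust parameter estimation under NLR models of growing dimension

### 2.1 The MDPDE

Write $\mu_i(\beta)=\mu(x_i,\beta)$ and $\theta=(\beta,\sigma)$, with true value $\theta_0=(\beta_0,\sigma_0)$. The tuning parameter $\alpha>0$ and the scale $\sigma_0$ are fixed. Everything else may depend on $n$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and we put

$$\tau=\sqrt{p/n}.$$

With $r_i=(y_i-\mu_i(\beta))/\sigma$, the DPD objective is

$$
H_n(\theta)=(\sigma\sqrt{2\pi})^{-\alpha}\Big\{(1+\alpha)^{-1/2}-\frac{1+\alpha}{\alpha n}\sum_{i}e^{-\alpha r_i^2/2}\Big\}.
$$

Its stationary points are the roots of

$$
\sum_{i=1}^n g_i(\theta)=0,\qquad g_i(\theta)=\big(\psi(r_i)\nabla\mu_i(\beta),\ \chi(r_i)\big), \tag{2}
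$$

where

$$
\psi(z)=(1+\alpha)^{3/2}ze^{-\alpha z^2/2},\qquad
\chi(z)=\frac{(1+\alpha)^{5/2}}{2+\alpha^2}\Big\{(z^2-1)e^{-\alpha z^2/2}+\frac{\alpha}{(1+\alpha)^{3/2}}\Big\}.
$$

The variance factors of [8] are

$$
v_{1}=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}},\qquad
v_{2}=\frac{4}{(2+\alpha^2)^2}\Big\{\frac{2(1+2\alpha^2)(1+\alpha)^5}{(1+2\alpha)^{5/2}}-\alpha^2(1+\alpha)^2\Big\}.
$$

### 2.2 Asymptotic properties

Let $J(\beta)=\sum_i\nabla\mu_i(\beta)\nabla\mu_i(\beta)^T$ and $J=J(\beta_0)$.

**Conditions.** There are an integer $s\ge3$, a constant $L$ independent of $n$, and positive semidefinite matrices $\Lambda_i$, with seminorms $\|v\|_i=(v^T\Lambda_iv)^{1/2}$, such that the following hold.

**(C1)** Each $\mu_i$ is $s$ times continuously differentiable on $\{|\beta-\beta_0|<1/L\}$, and there
$$|D^k\mu_i(\beta)[h_1,\dots,h_k]|\le\|h_1\|_i\cdots\|h_k\|_i,\qquad 1\le k\le s.$$

**(C2)** $\operatorname{tr}\Lambda_i\le Lp$ for all $i$, and
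$$\Big\|\sum_iw_i\Lambda_i\Big\|\le L\big(p\max_i|w_i|+\sqrt n\,|w|\big)\qquad\text{for all }w\in\mathbb R^n.$$

**(C3)** The smallest eigenvalue of $J/n$ is at least $1/L$.

For fixed $p$, take $\Lambda_i$ to be a multiple of the identity. Then (C2) is automatic, (C1) says that the derivatives are uniformly bounded, and (C3) is the eigenvalue condition of [8]. Section 4 verifies the conditions in examples with $p$ up to a small multiple of $n$.

We say that $(\hat\beta,\hat\sigma)$ *has the DPD limit about* $(\beta_*,\sigma_*)$ if

$$
\Big(A_nJ^{1/2}(\hat\beta-\beta_*),\ \sqrt n(\hat\sigma^2-\sigma_*^2)\Big)\xrightarrow{\mathcal D}N_{r+1}\big(0,\operatorname{diag}(v_1\sigma_0^2I_r,\ v_2\sigma_0^4)\big) \tag{3}
$$

for every fixed $r$ and all $r\times p$ matrices $A_n$ with orthonormal rows. For fixed $p$, $A_n=I_p$ and centre $\theta_0$, this is the limit in [8, Theorem 2.1].

Define the linear term

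$$\xi=\mathcal K^{-1}\sum_ig_i(\theta_0),\qquad \mathcal K=\sigma_0^{-1}\operatorname{diag}(J,n),$$

and the bias coefficients

$$
B(\beta)=-\frac{v_1}{2}J(\beta)^{-1}\sum_i\nabla\mu_i(\beta)\operatorname{tr}\{J(\beta)^{-1}\nabla^2\mu_i(\beta)\},\qquad
c_\alpha=v_1\Big\{1+\frac{6\alpha^2}{(2+\alpha^2)(1+2\alpha)}\Big\}.
$$

The vector $\sigma^2B(\beta)$ is $v_1$ times Box's bias formula for least squares [3].

**Theorem 2.1.** *Assume (C1)–(C3) with $s=3$. There are constants $c,C,\rho>0$, depending only on $\alpha,\sigma_0,L$, such that the following hold for $p\le cn$.*

*(i) With probability at least $1-Ce^{-cn}$, equation (2) has exactly one root $\hat\theta$ within distance $\rho$ of $\theta_0$. This root is a strict local minimizer of $H_n$ and satisfies*

$$\hat\theta=\theta_n+\xi+R.$$

*Here $R$ is a random vector with $\sup_{|a|=1}E(a^TR)^2\le Cp/n^2$, and $\theta_n=(\beta_n,\sigma_n)$ is non-random, with*

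$$
|\beta_n-\beta_0-\sigma_0^2B(\beta_0)|\le C\tau^3,\qquad
\Big|\sigma_n^2-\sigma_0^2\Big(1-c_\alpha\frac pn\Big)\Big|\le C\Big(\tau^3+\frac1n\Big). \tag{4}
$$

*Moreover, $|B(\beta_0)|\le Cp/n$ and $|\hat\theta-\theta_0|=O_P(\tau)$.*

*(ii) If $p=o(n)$, then $\hat\theta$ is consistent and has the DPD limit about $\theta_n$.*

*(iii) If $p=o(n)$, then $\hat\theta$ has the DPD limit about $\theta_0$ if and only if $p=o(\sqrt n)$.*

*(iv) If $p=o(n^{2/3})$, then the estimators $\hat\beta-\hat\sigma^2B(\hat\beta)$ of $\beta$ and $\hat\sigma^2(1+c_\alpha p/n)$ of $\sigma^2$ have the DPD limit about $\theta_0$.*

**Remark 2.1.** Every consistent sequence of roots coincides with $\hat\theta$ with probability tending to one, so (iii) applies to all of them. When $p=o(n)$, any preliminary value within $\rho/3$ of $\theta_0$ suffices to locate $\hat\theta$. The range in (ii) cannot be enlarged: by (4), $\hat\sigma$ is inconsistent when $p/n$ tends to a small positive constant.

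**Remark 2.2.** Conditions (R1)–(R2) of [8] bound only first derivatives uniformly in $i$. Some further uniformity, such as (C1), is needed even for $p=1$. Take $\beta_0=0$, $\sigma_0=1$ and

$$\mu_i(\beta)=\beta+\tfrac12\big(\sqrt{\beta^2+4^{-i}}-2^{-i}\big).$$

These functions are smooth with derivatives in $[1/2,3/2]$, so (R1)–(R2) hold. Suppose a root satisfied (3) about $\theta_0$, and let $k(\beta)=\beta+|\beta|/2$. We have $|\mu_i-k|\le2^{-i}$ and $|\mu_i'-k'|\le\min(1,2^{-i}/|\beta|)$, and $|\hat\beta|\ge1/n$ with probability tending to one. Hence (2) gives

$$\sum_i\psi\big((\epsilon_i-k(\hat\beta))/\hat\sigma\big)=O_P(\log n).$$

Taylor expansion yields $k(\sqrt n\hat\beta)=n^{-1/2}\sum_i\psi(\epsilon_i)+o_P(1)$. The limit law of the left side has positive mean and that of the right side has mean zero, which is a contradiction.

### 2.3 Higher-order correction and its optimality

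Let $\mathcal P$ be the set of probability vectors $\lambda\in\mathbb R^s$ such that $(s-1)\lambda$ has integer entries. Lemma B.2 provides numbers $\kappa_\lambda$, depending only on $s$, with

$$
\sum_{\lambda\in\mathcal P}\kappa_\lambda=1,\qquad \sum_{\lambda\in\mathcal P}\kappa_\lambda\lambda^\nu=0 \tag{5}
$$

for every multi-index $\nu$ of degree between $1$ and $s-1$ that has no entry equal to $1$.

Assign the observations independently and uniformly to $M=1+\sum_{k=0}^{s-2}s^k$ folds. Let the pilot $\tilde\theta$ be the MDPDE computed from one fold. For any other fold $I$, put

$$
\mathcal K_I=\tilde\sigma^{-1}\operatorname{diag}\Big(\sum_{i\in I}\nabla\mu_i(\tilde\beta)\nabla\mu_i(\tilde\beta)^T,\ |I|\Big),
$$

$$
S_I=\tilde\theta+\mathcal K_I^{-1}\sum_{i\in I}g_i(\tilde\theta),\qquad
\Phi_I(\theta)=E_\theta S_I-\theta .
$$

The expectation holds the folds and $\tilde\theta$ fixed, so $\Phi_I$ is given by elementary Gaussian integrals.

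The estimator of level $0$ is $\tilde\theta$. An estimator of level $k$ is the projection of

$$
T^\circ=S_I-\sum_{\lambda\in\mathcal P}\kappa_\lambda\Phi_I(\lambda_1T_1+\dots+\lambda_sT_s) \tag{6}
$$

onto the ball of radius $1/\log n$ about $\tilde\theta$. Here $T_1,\dots,T_s$ have level $k-1$. They share the pilot and otherwise use disjoint sets of folds, none containing $I$.

An estimator of level $s-1$ uses all $M$ folds. Let $\check\theta$ be its average over the $M$ cyclic relabellings of the folds. It is defined arbitrarily if a pilot or an inverse does not exist. The responses enter $\check\theta$ only through the pilots and the bounded functions $\psi$ and $\chi$.

**Theorem 2.2.** *Assume (C1)–(C3) and $p=o(n^{1-1/s})$. Then $|\check\theta-\theta_0|=O_P(\tau)$, and $\check\theta$ has the DPD limit about $\theta_0$.*

**Theorem 2.3.** *Let $s\ge3$, $p\to\infty$, $p=o(n)$ and $\sigma_0=1$. There are $c,L>0$ and models satisfying (C1)–(C3) at every $\beta_0\in\mathbb R^p$ such that, for all large $n$, every estimator $T$ of the first coordinate $\beta_1$ satisfies*

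$$\sup_{|\beta|\le\tau}P_\beta\big(|T-\beta_1|\ge c\tau^s\big)\ge 1/32.$$

*In particular, if $p/n^{1-1/s}\to\infty$, no estimator is locally uniformly root-$n$ consistent.*

Taking $s=3$ shows that the exponent $2/3$ in Theorem 2.1(iv) is optimal for thrice differentiable mean functions.

## 3 Robust Wald-type tests

Consider $H_0:\Gamma\beta=\ell_0$, where $\Gamma$ is an $r\times p$ matrix of rank $r$ and $r$ is fixed. For an estimator $(\bar\beta,\bar\sigma)$, the Wald-type statistic of [8] is

$$
W_n=\frac{(\Gamma\bar\beta-\ell_0)^T\{\Gamma J(\bar\beta)^{-1}\Gamma^T\}^{-1}(\Gamma\bar\beta-\ell_0)}{v_1\bar\sigma^2}.
$$

**Corollary 3.1.** *Assume (C1)–(C3) and $H_0$. Then $W_n\xrightarrow{\mathcal D}\chi^2_r$ for the MDPDE if $p=o(\sqrt n)$, for the estimator of Theorem 2.1(iv) if $p=o(n^{2/3})$, and for $\check\theta$ if $p=o(n^{1-1/s})$.*

## 4 Application to the Michaelis–Menten model

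Let $z_1,z_2,\dots\in\mathbb R^q$ be independent isotropic vectors with uniformly bounded sub-Gaussian norms and $|z_i|^2\le Cq$. An intercept followed by independent random signs is an example. We condition on these covariates.

**Proposition 4.1.** *Each of the following statements holds with probability $1-O(1/n)$ over the covariates.*

*(a) Let $\mu_i(\beta)=f_i(z_i^T\beta^{(1)},\dots,z_i^T\beta^{(m)})$, with $m$ fixed and $p=mq\le n$. If the derivatives of the $f_i$ of orders $1,\dots,s$ are uniformly bounded, then (C1) and (C2) hold.*

*(b) Let each of $z_1,\dots,z_{n/2}$ be observed at two fixed, distinct concentrations $x>0$, with mean*

$$\frac{V(z^T\beta^{(1)})\,x}{K(z^T\beta^{(2)})+x}.$$

*Suppose that the links $V,K$ take values in a compact subset of $(0,\infty)$, have positive first derivatives, and have bounded continuous derivatives up to order $s$. If $|\beta_0|$ is bounded and $p/n$ is sufficiently small, then (C1)–(C3) hold.*

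Shifted and rescaled logistic links satisfy (b) for every $s$. With a suitable $s$, Theorem 2.2 and Corollary 3.1 therefore apply whenever $p\le n^{1-\delta}$.

The threshold $\sqrt n$ also affects $\hat\beta$ alone. Take $\mu_i(\beta)=f(z_i^T\beta)$ with an intercept, $\beta_0=0$ and $f'(0)f''(0)\ne0$. The hat matrix fixes constant vectors and has trace $p$. For the mean covariate $\bar z$, this gives

$$\bar z^TB(0)=-\frac{v_1f''(0)}{2f'(0)^3}\,\frac pn,\qquad \bar z^TJ^{-1}\bar z=\frac{1}{nf'(0)^2}.$$

By (4), $\bar z^T\hat\beta$ is displaced by order $p/\sqrt n$ standard errors.

## 5 Concluding remarks

The variance formulas of [8] remain valid for all $p=o(n)$. Beyond $\sqrt n$ only the centring fails, and the smoothness of the mean function determines how far it can be repaired.

As in [8], the results concern Gaussian errors and the root near the true parameter. The proofs use bounded scores, so they do not cover $\alpha=0$. Conditions (C2)–(C3) also exclude designs in which a vanishing fraction of the observations carries all the information on some parameter.

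## Appendix A. Some background results

Facts (F1), (F2) and (F4) can be found in [2, 14, 20, 21].

**(F1)** Let $e\sim N(0,I_n)$. If $f$ is locally Lipschitz, then $\operatorname{Var}f(e)\le E|\nabla f(e)|^2$. If $f$ is $\ell$-Lipschitz, then $P(|f(e)-Ef(e)|>t)\le2e^{-t^2/(2\ell^2)}$.

**(F2)** Independent centred variables with $|Y_i|\le t_i$ satisfy $P(|\sum Y_i|>t)\le2\exp(-t^2/(2\sum t_i^2))$. The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The norm of a vector or matrix is at most twice the maximum absolute value of its linear or bilinear form on this net.

**(F3)** [20, Theorem 5.39] Let a $k\times q$ matrix have independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt q+t$ of $\sqrt k$. The constants depend only on the sub-Gaussian norms.

**(F4)** There is $\Omega\subset\{-1,1\}^d$ with $\log|\Omega|\ge d/8$ and pairwise Hamming distances at least $d/4$. Any test among $|\Omega|$ distributions with pairwise Kullback–Leibler divergences at most $D$ has maximal error probability at least $1-(D+\log2)/\log|\Omega|$.

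## Appendix B. Proof of theorems

### B.1 Preliminary lemmas

Extend the seminorms to $\mathbb R^{p+1}$ by replacing $\Lambda_i$ with $\operatorname{diag}(\Lambda_i,1)$. This preserves (C2), with a larger constant. Constants $c,C$ may change from line to line and never depend on $n$ or $p$.

**Lemma B.1.** *Assume (C2) and $p\le n$, and let $a,h$ be unit vectors.*

*(a) $\|a\|_i\le C\sqrt p$ and $n^{-1}\sum_i\|a\|_i^2\le C$.*

*(b) For every $z$, $\ n^{-1}\sum_i\min(1,\|z\|_i)\|a\|_i\|h\|_i\le C(\tau^2+|z|)$.*

*(c) Let $X_i$ be independent centred random matrices with $|u^TX_iv|\le C\|u\|_i\|v\|_i$ for all $u,v$. Then, for $x\ge0$,*
$$P\Big(\Big\|n^{-1}\sum_iX_i\Big\|>C\sqrt{(p+x)/n}\Big)\le2e^{-x}.$$

*(d) Suppose $P(|u^TW|>t)\le2e^{-cnt^2}$ for all unit $u$ and all $t>0$. Then $|W|$ satisfies the tail bound in (c), and $E|W|^k+E\|W\|_i^k\le C_k\tau^k$ for every $k\ge1$.*

*Proof.* Part (a) follows from the trace bound and the choice $w=(1,\dots,1)$.

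Put $t_i=\|a\|_i\|h\|_i$. By Cauchy–Schwarz and (C2),

$$\sum_i|w_i|t_i\le C\big(p\max_i|w_i|+\sqrt n|w|\big).$$

For $w_i=\min(1,\|z\|_i)$, part (a) gives $|w|\le C\sqrt n|z|$. This proves (b).

The right side of the display is the support function of the sum of an $\ell^1$ ball and an $\ell^2$ ball. Hence $t=t'+t''$ with $\sum_i|t_i'|\le Cp$ and $|t''|\le C\sqrt n$. Write $a^TX_ih=t_iY_i$, with $Y_i$ independent, bounded and centred. Then $|\sum t_i'Y_i|\le Cp$, and (F2) controls $\sum t_i''Y_i$. A union bound over the net proves (c).

The tail bound in (d) also follows from the net. For the moments with $k\ge2$, diagonalize $\Lambda_i$ and apply Minkowski's inequality to obtain $(E\|W\|_i^k)^{2/k}\le C_k\operatorname{tr}\Lambda_i/n$. The same argument with the identity matrix treats $|W|$. ∎

**Lemma B.2.** *Numbers $\kappa_\lambda$ satisfying (5) exist.*

*Proof.* Use $\lambda_2,\dots,\lambda_s$ as coordinates on the simplex, with $\lambda_1=1-\sum_{j\ge2}\lambda_j$. For a polynomial $P$ of degree at most $s-1$, put

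$$\mathcal LP=\sum_{k=0}^{s-1}\frac1{k!}\,\partial_{\lambda_2}\cdots\partial_{\lambda_{k+1}}P(0).$$

Then $\mathcal L1=1$, and $\mathcal L\lambda^\nu=0$ whenever $\nu_j\ge2$ for some $j\ge2$. The remaining monomials in (5) are powers $\lambda_1^d$ with $2\le d\le s-1$, and $\mathcal L\lambda_1^d=\sum_k(-1)^k\binom dk=0$.

A polynomial of degree at most $s-1$ is determined by its values on $\mathcal P$. So $\mathcal L$ is a linear combination of these evaluations, and its coefficients satisfy (5). ∎

We record three further facts. First, $\psi$ is odd and $\chi$ is even. For $e\sim N(0,1)$, the identity $Ee^{2k}\exp(-te^2/2)=(2k-1)!!\,(1+t)^{-k-1/2}$ gives

$$
\begin{gathered}
E\psi=E\chi=0,\qquad E\psi'=E(e\chi')=E\chi''=1,\\
E\psi^2=v_1,\qquad 4E\chi^2=v_2,\qquad 2E(\psi\chi')=v_1+c_\alpha .
\end{gathered} \tag{7}
$$

Second, since $\alpha>0$, every partial derivative of $\psi(u/\sigma)$ and $\chi(u/\sigma)$ is bounded for $u\in\mathbb R$ and $\sigma$ near $\sigma_0$. By (C1), on a ball of fixed radius about $\theta_0$,

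$$
|a^TD^kg_i(\theta)[h_1,\dots,h_k]|\le C\|a\|_i\prod_{j=1}^k\|h_j\|_i,\qquad k=0,1,2. \tag{8}
$$

The same bounds hold for $\partial g_i/\partial\epsilon_i$.

Third, (C1) and Lemma B.1(b) give

$$
\|J(\beta)-J\|\le Cn(\tau^2+|\beta-\beta_0|), \tag{9}
$$

and the same bound holds for sums over any subset of the observations.

### B.2 Proof of Theorem 2.1

The eigenvalues of $J/n$ are bounded above and below. After rescaling the responses and changing coordinates linearly, we may assume $\sigma_0=1$ and $J=nI_p$. The formulas for $\xi$ and $\sigma_0^2B$ are equivariant under these changes.

Write $u_i=\nabla\mu_i(\beta_0)$, $Q_i=\nabla^2\mu_i(\beta_0)$ and $G=n^{-1}\sum_ig_i$. Then $\xi=G(\theta_0)$, and

$$
Dg_i(\theta_0)=\begin{pmatrix}-\psi'u_iu_i^T+\psi Q_i&-\epsilon_i\psi'u_i\\-\chi'u_i^T&-\epsilon_i\chi'\end{pmatrix}, \tag{10}
$$

with all functions evaluated at $\epsilon_i$.

**Step 1: existence and uniqueness.** By (7) and (10), the matrix $N=DG(\theta_0)+I$ is centred. Put $Z=\|N\|+|\xi|+\tau$. By (8) and (F2), $\xi$ satisfies the hypothesis of Lemma B.1(d). Together with Lemma B.1(c), this gives

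$$EZ^k\le C_k\tau^k,\qquad P\big(Z>C\sqrt{(p+x)/n}\big)\le4e^{-x}.$$

By (8),

$$|a^T\{Dg_i(\theta_0+z)-Dg_i(\theta_0)\}h|\le C\min(1,\|z\|_i)\|a\|_i\|h\|_i .$$

Lemma B.1(b) therefore yields

$$
\|DG(\theta_0+z)+I\|\le\|N\|+C(\tau^2+|z|). \tag{11}
$$

Choose $\rho$, and then $\delta\le\rho/4$, so that the right side is at most $1/2$ when $|z|\le\rho$ and $Z<\delta$. Choose $c$ so that $P(Z\ge\delta/4)\le Ce^{-cn}$ when $p\le cn$.

On $\{Z<\delta\}$, the map $F(z)=z+G(\theta_0+z)$ is a $1/2$-contraction of the $\rho$-ball into itself. Its unique fixed point $\Delta=\hat\theta-\theta_0$ satisfies $|\Delta|\le2|\xi|$. Since $\delta/\rho$ can be arbitrarily small, existence and uniqueness transfer to a ball in the original coordinates.

We have $\nabla H_n=-\sigma^{-\alpha-1}D_\alpha G$, where $D_\alpha$ is diagonal with positive entries depending only on $\alpha$. At the root, the Hessian is thus a positive multiple of $D_\alpha(I+O(Z))$. It is positive definite for small $\delta$.

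By (11), $F$ is $CZ$-Lipschitz on the ball of radius $2|\xi|$. Since $F(0)=\xi$,

$$
|\Delta-\xi|\le CZ^2,\qquad |\Delta-\xi-G(\theta_0+\xi)|=|F(\Delta)-F(\xi)|\le CZ^3. \tag{12}
$$

**Step 2: the random remainder.** Let $\zeta=\min\{1,(2-4Z/\delta)_+\}$, and let $U=\zeta\cdot(\Delta-\xi)$, extended by zero outside $\{Z<\delta\}$. Set

$$\theta_n=\theta_0+EU,\qquad R=U-EU.$$

Then $\hat\theta=\theta_n+\xi+R$ on $\{Z<\delta/4\}$.

By (8) and Lemma B.1(a), $Z$ and $\zeta$ are $C$-Lipschitz in $\epsilon$. By the implicit function theorem, $\Delta$ is continuously differentiable in $\epsilon$ on $\{Z<\delta\}$.

Fix a unit vector $a$ and let $a'=-DG(\hat\theta)^{-T}a$. By (11), $|a'-a|\le CZ$. Implicit differentiation gives

$$
\frac{\partial}{\partial\epsilon_i}a^T(\Delta-\xi)=\frac1n\Big\{a'^T\frac{\partial g_i}{\partial\epsilon_i}(\hat\theta)-a^T\frac{\partial g_i}{\partial\epsilon_i}(\theta_0)\Big\}.
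$$

By (8), its absolute value is at most $Cn^{-1}\{\|a'-a\|_i+\|a\|_i\min(1,\|\Delta\|_i)\}$. Also,

$$\min(1,\|\Delta\|_i)^2\le2\|\xi\|_i^2+2\min(1,\|\Delta-\xi\|_i).$$

Lemma B.1(a),(b) and (12) now give

$$
|\nabla_\epsilon\,a^T(\Delta-\xi)|^2\le\frac Cn\Big\{Z^2+\frac1n\sum_i\|a\|_i^2\|\xi\|_i^2\Big\}.
$$

By Lemma B.1(d), the right side has expectation at most $C\tau^2/n$. The term involving $\nabla\zeta$ is bounded and vanishes on $\{Z<\delta/4\}$. So (F1) gives

$$E(a^TR)^2\le C\tau^2/n+Ce^{-cn}\le Cp/n^2.$$

**Step 3: the centre.** In this step, set $g_i=0$ outside the $\rho$-ball about $\theta_0$. By (12),

$$EU=EG(\theta_0+\xi)+O(\tau^3).$$

Let $\eta_i=g_i(\theta_0)/n$ and $\xi_{-i}=\xi-\eta_i$. Then $\xi_{-i}$ is centred, independent of $\epsilon_i$, and covered by Lemma B.1(d). Moreover, $|\eta_i|\le C\sqrt p/n$ and $\|\eta_i\|_i\le C\tau^2$.

The expansions below are valid when $|\xi_{-i}|\le\rho/2$. The complement has probability at most $Ce^{-cn}$, and all terms are bounded by powers of $n$. It therefore contributes $O(\tau^3)$.

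For a unit vector $a$, (8) gives

$$
a^Tg_i(\theta_0+\xi)=a^Tg_i(\theta_0+\xi_{-i})+a^TDg_i(\theta_0)\eta_i+O\big(\|a\|_i\tau^2(\|\xi_{-i}\|_i+\tau^2)\big). \tag{13}
$$

By (7), (10) and parity,

$$
E\,Dg_i(\theta_0)\eta_i=\frac1n\Big(v_1Q_iu_i,\ -\frac{v_1+c_\alpha}2|u_i|^2+O(1)\Big). \tag{14}
$$

To treat the first term of (13), take a non-random $z=(h,t)$ and put $f=\mu_i(\beta_0+h)-\mu_i(\beta_0)$. Taylor's formula, (7) and parity give constants $c_1,c_2$ such that

$$
E\psi\Big(\frac{\epsilon_i-f}{1+t}\Big)=-f+c_1ft+O(|f|^3+|t|^3),
$$

$$
E\chi\Big(\frac{\epsilon_i-f}{1+t}\Big)=-t+c_2t^2+\frac{f^2}2+O(|f|^3+|t|^3).
$$

These bounds are uniform over $f\in\mathbb R$ and $|t|\le1/2$. Expanding $f$ and $\nabla\mu_i$ by (C1), we find that $Eg_i(\theta_0+z)$ is the sum of three terms: a term linear in $z$, the quadratic term

$$
\Big(-\tfrac12(h^TQ_ih)u_i-(u_i^Th)Q_ih+c_1t(u_i^Th)u_i,\ \ c_2t^2+\tfrac12(u_i^Th)^2\Big),
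$$

and a remainder whose inner product with $a$ is $O(\|a\|_i\|z\|_i^3)$.

Substitute $z=\xi_{-i}$ and take expectations. The linear term vanishes. In the quadratic term, replace $\operatorname{Cov}\xi_{-i}$ by $\operatorname{Cov}\xi=n^{-1}\operatorname{diag}(v_1I_p,v_2/4)$. This costs $O(\|a\|_iE\|\eta_i\|_i^2)=O(\|a\|_i\tau^4)$. Up to $O(\|a\|_i\tau^3)$ in direction $a$, we obtain

$$
Eg_i(\theta_0+\xi_{-i})=\frac1n\Big(-\frac{v_1}2u_i\operatorname{tr}Q_i-v_1Q_iu_i,\ \frac{v_1}2|u_i|^2+O(1)\Big). \tag{15}
$$

The terms $Q_iu_i$ cancel between (14) and (15). Average over $i$, using $n^{-1}\sum\|a\|_i\le C$ and $n^{-1}\sum|u_i|^2=p$. All bounds are uniform in $a$, so

$$
\beta_n-\beta_0=-\frac{v_1}{2n^2}\sum_iu_i\operatorname{tr}Q_i+O(\tau^3),\qquad
\sigma_n-1=-\frac{c_\alpha p}{2n}+O(\tau^3+n^{-1}).
$$

This proves (4).

**Step 4: the function $B$.** Suppose $A$ is symmetric and $|h^TQh|\le\|h\|_i^2$ for all $h$. Diagonalizing $A$ shows that $|\operatorname{tr}(AQ)|\le\|A\|\operatorname{tr}\Lambda_i$.

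Put $d_i(\beta)=\operatorname{tr}\{J(\beta)^{-1}\nabla^2\mu_i(\beta)\}$. For small $|h|$, this inequality, (C1) and (9) give

$$|d_i(\beta_0+h)|\le C\tau^2,\qquad |d_i(\beta_0+h)-d_i(\beta_0)|\le C\tau^2(\tau^2+|h|+\|h\|_i).$$

We also have $|a^T\{\nabla\mu_i(\beta_0+h)-u_i\}|\le\|a\|_i\|h\|_i$. Cauchy–Schwarz and Lemma B.1(a) yield

$$
|B(\beta_0)|\le C\tau^2,\qquad |B(\beta_0+h)-B(\beta_0)|\le C\tau^2(\tau^2+|h|). \tag{16}
$$

Part (i) is proved.

**Step 5: the limits.** The vector $\sqrt n\operatorname{diag}(A_n,1)\xi$ has covariance $\operatorname{diag}(v_1I_r,v_2/4)$. It is a sum of independent centred terms of norm at most $C\tau$, so it is asymptotically normal by Lindeberg's theorem. The contribution of $R$ is $O_P(\tau)$. Since $\sigma_n\to1$, the delta method gives (ii).

If $p=o(\sqrt n)$, then $\sqrt n|\theta_n-\theta_0|\to0$. In general,

$$\sqrt n(\sigma_n^2-1)=-\frac{p}{\sqrt n}\{c_\alpha+O(\tau)\}+o(1).$$

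Since $c_\alpha>0$, this tends to zero only if $p=o(\sqrt n)$. This proves (iii).

Finally, by (4), (16) and $|\hat\theta-\theta_0|=O_P(\tau)$, the corrections in (iv) cancel $\beta_n-\beta_0$ and $\sigma_n^2-1$ up to $O_P(\tau^3+n^{-1})$. This is $o_P(n^{-1/2})$ when $p=o(n^{2/3})$. ∎

### B.3 Proof of Theorem 2.2

We return to the original coordinates. For each fold $I$, apply Lemma B.1(c) to

$$X_i=(\mathbf 1\{i\in I\}-1/M)\operatorname{diag}\big(\nabla\mu_i(\beta_0)\nabla\mu_i(\beta_0)^T,1\big).$$

It follows that, with probability tending to one, every fold satisfies (C1)–(C3) with a larger constant. Theorem 2.1 and (9) then give

$$|\tilde\theta-\theta_0|=O_P(\tau),\qquad \|M\mathcal K_I-\mathcal K\|=O_P(n\tau).$$

Fix one labelling, and condition on the folds and the pilot. It suffices to argue on the event that these quantities are at most $D\tau$ and $Dn\tau$, for an arbitrary fixed $D$. Constants may now depend on $D$ and $s$. All points used below lie within $o(1)$ of $\theta_0$.

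**Step 1: bounds on $\Phi_I$.** Let $m_i(\theta)=E_\theta g_i(\tilde\theta)$. Writing $y_i=\mu_i(\beta)+\sigma e$ with $e\sim N(0,1)$ and differentiating under the integral shows that $m_i$ satisfies (8) for all $k\le s$.

By (7), $\sum_{i\in I}Dm_i(\tilde\theta)=\mathcal K_I$, so $D\Phi_I(\tilde\theta)=0$. For a unit vector $a$, put $a_I=n\mathcal K_I^{-1}a$, which is bounded. Lemma B.1(b) and the bound for $k=s$ give

$$
\|D\Phi_I(\theta)\|\le C(\tau^2+|\theta-\tilde\theta|),\qquad
|a^TD^s\Phi_I(\theta)[h,\dots,h]|\le\frac Cn\sum_i\|a_I\|_i\|h\|_i^s. \tag{17}
$$

**Step 2: induction on the level.** We claim that an estimator $T$ of level $k\le s-1$ is $Cn^{-1/2}$-Lipschitz in $\epsilon$ and satisfies

$$|ET-\theta_0|\le C\tau^{k+1}.$$

This holds at level $0$. Suppose it holds at level $k-1$. By (8) and Lemma B.1(a), $S_I$ is $Cn^{-1/2}$-Lipschitz. By (6) and (17), so are $T^\circ$ and its projection $T$.

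Write $T_j=\theta_0+b_j+W_j$, where $b_j=ET_j-\theta_0$. The $W_j$ are independent and centred, and by (F1) Lemma B.1(d) applies to them. Since $ES_I=\theta_0+\Phi_I(\theta_0)$,

$$
ET^\circ-\theta_0=\Phi_I(\theta_0)-\sum_\lambda\kappa_\lambda E\Phi_I\Big(\theta_0+\sum_j\lambda_j(b_j+W_j)\Big).
$$

By the first bound in (17), deleting the $b_j$ changes the right side by at most $C\tau\max_j|b_j|\le C\tau^{k+1}$.

After deleting them, expand $\Phi_I$ about $\theta_0$ through order $s-1$. The constant terms cancel by (5). A term in which some $W_j$ occurs exactly once has mean zero. Every other term of order $1,\dots,s-1$ carries a factor $\lambda^\nu$ that (5) annihilates. The remainder has expectation $O(\tau^s)$, by the second bound in (17) and Lemma B.1(a),(d). Hence

$$|ET^\circ-\theta_0|\le C\tau^{k+1}.$$

Lemma B.1(d) also gives $E|T^\circ-\tilde\theta|^{2s}\le C\tau^{2s}$. Since $\tau\le n^{-1/(2s)}$ for large $n$,

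$$E|T-T^\circ|\le(\log n)^{2s-1}E|T^\circ-\tilde\theta|^{2s}\le C\tau^s.$$

This completes the induction.

**Step 3: the linear term.** Let $T$ have level $s-1$, and let $a$ be a unit vector. By (17), the sum subtracted in (6) has, in direction $a$, an $\epsilon$-gradient of norm at most

$$Cn^{-1/2}\big(\tau^2+\max_j|T_j-\tilde\theta|\big).$$

By (F1), its variance is at most $C\tau^2/n$.

Put $a_*=nM\mathcal K^{-1}a$, so that $|a_I-a_*|\le C\tau$. The difference

$$a^T(S_I-ES_I)-n^{-1}\sum_{i\in I}a_*^Tg_i(\theta_0)$$

is a centred sum of independent terms. By (8) and Lemma B.1, its variance is at most

$$
\frac C{n^2}\sum_i\big\{\|a_I-a_*\|_i^2+\|a_*\|_i^2\min(1,\|\tilde\theta-\theta_0\|_i)\big\}\le\frac{C\tau}n .
$$

Combining these bounds with Step 2,

$$a^T(T-\theta_0)=Ma^T\mathcal K^{-1}\sum_{i\in I}g_i(\theta_0)+O_P\big(\tau^s+\sqrt{\tau/n}\big).$$

Each fold is the final fold $I$ in exactly one cyclic relabelling, and $\sqrt n\,\tau^s\to0$. Averaging gives

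$$a^T(\check\theta-\theta_0)=a^T\xi+o_P(n^{-1/2})$$

for every sequence of unit vectors $a$. The limit (3) follows as in Step 5 of Section B.2. The moment bounds in Step 2 give $|\check\theta-\theta_0|=O_P(\tau)$. ∎

### B.4 Proof of Theorem 2.3

By (F3) and the proof of Proposition 4.1(a), for large $n$ there are $z_i\in\{-1,1\}^p$ with first coordinate $1$ such that the matrices $z_iz_i^T$ satisfy (C2) and

$$\tfrac n2I\preceq\sum_iz_iz_i^T\preceq2nI.$$

Write $\beta=(\beta_1,\gamma)$ with $\gamma\in\mathbb R^d$ and $d=p-1$. Take $\Omega$ from (F4). The points $\gamma_\omega=\omega/(10\sqrt n)$, $\omega\in\Omega$, are at least $2r$ apart, where $r=\sqrt{d/n}/20$.

Fix a smooth function $\vartheta$ with $\vartheta(0)=1$ that vanishes on $[1,\infty)$. For $j\le d$, define

$$
\phi_j(\gamma)=c_0r^s\sum_{\omega\in\Omega}\omega_j\,\vartheta\big(|\gamma-\gamma_\omega|^2/r^2\big),\qquad
\mu_i^{(j)}(\beta)=z_i^T\beta-\phi_j(\gamma).
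$$

The summands are non-zero on disjoint balls. For a small $c_0$ depending only on $s$ and $\vartheta$, the first $s$ derivatives of $\phi_j$ therefore have operator norm at most $1/2$. So (C1) and (C2) hold with $\Lambda_i=2(z_iz_i^T+I)$. Since $\mu_i^{(j)}(\beta)=z_i^T(\beta_1-\phi_j(\gamma),\gamma)$, we also have $J(\beta)\succeq nI/8$, which gives (C3).

In model $j$, consider the parameter $(c_0r^s\omega_j,\gamma_\omega)$, whose norm is at most $\tau$. The mean of $y_i$ is then $z_i^T(0,\gamma_\omega)$, which does not depend on $j$. The resulting distributions have pairwise Kullback–Leibler divergences at most $n|\gamma_\omega-\gamma_{\omega'}|^2\le d/25$.

Suppose that in every model $j$ some estimator of $\beta_1$ has error below $c_0r^s$ with probability above $31/32$ at all these parameters. The signs of these $d$ estimators then estimate $\omega$ with expected Hamming error below $d/32$. By Markov's inequality, the error is below $d/8$ with probability at least $3/4$, and in that case the nearest element of $\Omega$ is $\omega$.

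But (F4) forces an error probability of at least $17/25-o(1)$. Hence the asserted bound holds in at least one model $j$. ∎

### B.5 Proof of Corollary 3.1

Each of the three estimators is within $O_P(\tau)$ of $\theta_0$. By (9) and (C3),

$$\|J^{-1/2}J(\bar\beta)J^{-1/2}-I\|=O_P(\tau).$$

Apply (3) with $A_n=(\Gamma J^{-1}\Gamma^T)^{-1/2}\Gamma J^{-1/2}$, and then Slutsky's theorem. ∎

### B.6 Proof of Proposition 4.1

(a) Take $\Lambda_i=C\,I_m\otimes z_iz_i^T$ with $C$ large. Condition (C1) and the trace bound are immediate.

Apply (F3) to every set $S$ of $k$ rows, with $t^2$ a large multiple of $k\log(en/k)$. A union bound shows that, with probability $1-O(1/n)$, for all such sets and all unit $h$,

$$\sum_{i\in S}(z_i^Th)^2\le C\{p+k\log(en/k)\}\le C\Big\{p+\sum_{j\le k}\log(en/j)\Big\}.$$

Let $w_1^*\ge\dots\ge w_n^*$ be the ordered values $|w_i|$. Summation by parts gives

$$\sum_i|w_i|(z_i^Th)^2\le C\Big\{pw_1^*+\sum_jw_j^*\log(en/j)\Big\}\le C\big(pw_1^*+\sqrt n|w|\big),$$

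because $\sum_j\log^2(en/j)\le Cn$. This proves (C2).

(b) The MM mean has bounded derivatives in its two indices, and using each covariate twice changes only the constants. So (C1) and (C2) follow from (a).

The vectors $\big(x/(K+x),\,-Vx/(K+x)^2\big)$ at two distinct concentrations are linearly independent. By compactness, each $z_i$ whose two true indices lie in $[-T,T]$ contributes at least $c_T\,I_2\otimes z_iz_i^T$ to $J$, for some $c_T>0$.

By Lemma B.1(a), at most $Cn/T^2$ covariates violate this restriction. By (C2), their matrices $z_iz_i^T$ have a sum of norm at most $C(p+n/T)$. By (F3), the sum over all $n/2$ covariates is at least $nI/4$ with probability $1-O(1/n)$. Taking $T$ large and $p/n$ small proves (C3). ∎
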